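\documentclass[11pt]{article}
\usepackage[a4paper,margin=2.5cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newcommand{\HK}{\mathcal H_K}
\newcommand{\M}{\mathcal M}
\newcommand{\N}{\mathcal N}
\newcommand{\F}{\mathcal F}
\newcommand{\X}{\mathcal X}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator{\tr}{tr}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}

\title{Stability-compatible kernels of every order:\\
stable priors with Gaussian posterior moments}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Pillonetto and Bisiacco proved that a kernel is the covariance of an almost surely stable impulse response exactly when its reproducing kernel Hilbert space (RKHS) has a dense set of stable elements. Their theorem controls only the mean and covariance of the prior. We determine how much more of the Gaussian model a stable prior can retain. Given any closed subspace of observed functionals and any integer $k\ge0$, we ask that the prior also be Gaussian on these functionals and, conditionally on them, have the Gaussian moments up to degree $k$. We obtain necessary and sufficient conditions in all cases. Exactly three regimes occur: $k\le1$, $k=2,3$, and $k\ge4$. The first two are described by Gaussian widths, and the third is Gaussian stability. For finitely many observations, density alone gives order three. Thus the usual kernel estimate, posterior covariance and marginal likelihood are exact under a stable prior, even for the radial-basis-function (RBF) kernel. We also show that the density criterion extends to a separable quasi-Banach path space if and only if that space is normable.
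\end{abstract}

\section{Introduction}

In kernel-based system identification, a Gaussian prior on the impulse response supplies an estimator, a measure of its uncertainty, and a likelihood for tuning the kernel \cite{PD,Book}. For this prior to describe BIBO-stable systems, its paths must lie in $\ell_1$. Khosravi and Smith \cite{KS} showed that a zero-mean Gaussian process with covariance $K$ has this property if and only if
\begin{equation}\label{eq:dsri}
\sum_{n\ge1}\sqrt{K(n,n)}<\infty .
\end{equation}
Criteria for Gaussian paths to lie in other Hilbert or Banach spaces are given in \cite{LB,Steinwart,Karvonen}.

Non-Gaussian laws are less constrained, as the processes of Luki\'c and Beder with paths in their own RKHS already show \cite{LB}. Pillonetto and Bisiacco \cite{PB} call $K$ \emph{stability-compatible} if some zero-mean process with covariance $K$ lies in $\ell_1$ almost surely. Their main theorem states that this holds if and only if
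\begin{equation}\label{eq:density}
\HK\cap\ell_1\ \text{ is dense in the RKHS }\HK .
\end{equation}
The priors they construct match the Gaussian mean and covariance, but in general lead to nonlinear estimators that must be computed by simulation.

This leaves a structural question: which other features of the Gaussian law can a stable prior have? We fix a closed subspace $\M\subset\HK$, representing what is observed. We prescribe the Gaussian law on $\M$ and the Gaussian conditional moments, given $\M$, up to a degree $k$. Our main result decides the existence of such a stable prior for every $K$, $\M$ and $k$. Conditions \eqref{eq:density} and \eqref{eq:dsri} are its two extreme cases, $\M=\{0\}$ and $\M=\HK$ with $k=0$. Between them we find two further conditions, both expressed by Gaussian widths of sets defined through finite Gram matrices.

There is also a statistical question: when is the ordinary kernel estimator the posterior mean under a stable prior? We give an exact answer for finite and infinite data records. For a finite record, \eqref{eq:density} suffices, and all posterior moments up to degree three can be preserved. Under the same hypothesis, a single stable prior has the Gaussian conditional moments up to degree three given every initial segment of the impulse response. Degree four is possible only under \eqref{eq:dsri}. Processes with Gaussian conditional means and variances have long been studied as a way of characterizing the Gaussian law \cite{BP,Bryc}. Here we use such conditions to construct laws that are singular with respect to it whenever \eqref{eq:dsri} fails.

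Sections~\ref{sec:est} and~\ref{sec:def} set up the problem, and Section~\ref{sec:main} contains the characterization. Section~\ref{sec:cons} treats finite experiments and the kernel estimator. Section~\ref{sec:hier} separates the regimes, and Section~\ref{sec:constr} builds the priors of order three. Section~\ref{sec:paths} considers path spaces other than $\ell_1$. Auxiliary proofs follow the conclusions.

\section{Impulse response estimation and posterior moments}\label{sec:est}

Let $K$ be a positive semidefinite kernel on $\mathbb N=\{1,2,\ldots\}$. The inner product and norm of $\HK$ are written $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$. A system initially at rest is observed at times $t$ in a finite or infinite set $\mathcal T\subset\mathbb N$:
\begin{equation}\label{eq:model}
y_t=\sum_{j=1}^{t}g_ju_{t-j}+e_t .
\end{equation}
The input $u$ is known. The errors $e_t$ are centered Gaussian with variance $\sigma^2>0$, independent of each other and of $g$. Put $f_t=\sum_{j\le t}u_{t-j}K(\cdot,j)$. The kernel estimate based on a finite set $T\subset\mathcal T$ is
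\begin{equation}\label{eq:estimator}
\widehat g_T=\arg\min_{h\in\HK}\ \sum_{t\in T}\bigl(y_t-\langle h,f_t\rangle\bigr)^2+\sigma^2\|h\|^2 .
\end{equation}
It equals $\E[g\mid y_T]$ under the Gaussian prior with covariance $K$.

This identity uses only part of the Gaussian assumption. The noise-free outputs must be jointly Gaussian, and the regression of $g$ on them must be linear. The formula for the posterior covariance needs, in addition, a constant conditional covariance. These requirements may be consistent with stability even when \eqref{eq:dsri} fails, as it does for the RBF kernel $K(i,j)=e^{-\alpha(i-j)^2}$, $\alpha>0$.

\section{Orders of stability-compatibility}\label{sec:def}

A \emph{realization} of $K$ is a zero-mean process $g$ with covariance $K$. It is \emph{stable} if $g\in\ell_1$ almost surely. Each realization defines a linear isometry $\mathcal I:\HK\to L^2(\Omega)$ with $\mathcal IK(\cdot,n)=g_n$.

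Fix a closed subspace $\M\subset\HK$ and let $\N=\M^\perp$. Denote their orthogonal projections by $P_\M,P_\N$ and their reproducing kernels by $K_\M,K_\N$. Then
\begin{equation}\label{eq:split}
g=Y+W,\qquad Y_n=\mathcal IP_\M K(\cdot,n),\qquad W_n=\mathcal IP_\N K(\cdot,n).
\end{equation}
The processes $Y$ and $W$ are uncorrelated realizations of $K_\M$ and $K_\N$. Conversely, the sum of any two such processes is a realization of $K$ with this decomposition, because their isometries have orthogonal ranges. The process $Y$ is the best linear reconstruction of $g$ from the variables $\mathcal If$, $f\in\M$, and it generates the same $\sigma$-field up to null sets.

\begin{definition}[Order $k$]
The kernel $K$ is \emph{stability-compatible of order $k\ge0$ on $\M$} if it has a stable realization for which $Y$ is Gaussian and
\[
\E[W_{i_1}\cdots W_{i_j}\mid Y]=\E[G_{i_1}\cdots G_{i_j}]
\]
for all $1\le j\le k$ and all indices $i_1,\ldots,i_j$, the products being integrable. Here $G$ is the Gaussian realization of $K_\N$.
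\end{definition}

Order zero prescribes only the covariance and the law on $\M$. For $\M=\{0\}$ it is the notion of \cite{PB}. Orders one and two add the conditional mean and the conditional covariance. From now on, $Y$ is always Gaussian with covariance $K_\M$.

Let $c_{00}$ be the space of finitely supported sequences, and regard $\R^n$ as a subspace of it. In expressions involving $n$-vectors or $n\times n$ matrices, sequences and kernels are restricted to their first $n$ indices. For a nonempty symmetric set $A\subset c_{00}$, define its support function and Gaussian width by
\[
p_A(x)=\sup_{a\in A}a^\top x,\qquad w(A)=\E\,p_A(Y).
\]
We use the sets
\begin{align*}
A_*&=\{a\in c_{00}:\ \|a\|_\infty\le1,\ a^\top K_\N a\le1\},\\
A_\Sigma&=[-1,1]^n\cap\{\Sigma^{1/2}t:\ \|t\|_2\le1\},
\end{align*}
where $\Sigma\succeq0$ is an $n\times n$ matrix. Their support functions are abbreviated to $p_*$ and $p_\Sigma$.

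\begin{definition}[Widths]
The \emph{width} and the \emph{ellipsoidal width function} of $(K,\M)$ are
\[
w_*=w(A_*),\qquad
\omega(s)=\sup\{w(A_\Sigma):\ n\ge1,\ \Sigma\succeq0,\ \tr(\Sigma K_\N)\le s^2\},\quad s>0 .
\]
\end{definition}

Both take values in $[0,\infty]$, and $\omega$ is nondecreasing. Write $|v|_\Sigma=(v^\top\Sigma v)^{1/2}$. The formula for the support function of an intersection gives
\begin{equation}\label{eq:infconv}
p_\Sigma(x)=\min_{v\in\R^n}\bigl\{\|x+v\|_1+|v|_\Sigma\bigr\},\qquad x\in\R^n .
\end{equation}

We need two lemmas, proved in Appendix~\ref{app:lemmas}.

\begin{lemma}\label{lem:gauss}
\textup{(a)} If $A\subset\R^n$ is bounded and symmetric, then
\[
\sup_{a\in A}a^\top K_\M a\le\tfrac\pi2\,w(A)^2,\qquad \E\,p_A(Y)^2\le4w(A)^2 .
\]
\textup{(b)} If $0\le S_n\uparrow S<\infty$ almost surely and $\E S_n^2\le4(\E S_n)^2<\infty$, then $\E S<\infty$.
\end{lemma}

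\begin{lemma}\label{lem:dual}
\textup{(a)} For every sequence $x$ and every $h\in\N$, one has $p_*(x)\le\|x+h\|_1+\|h\|$. If $p_*(x)<\infty$, equality holds for some $h\in\N$.

\noindent\textup{(b)} If \eqref{eq:density} holds and $w_*$ or $\omega(1)$ is finite, then $\N\cap\ell_1$ is dense in $\N$.
\end{lemma}

Measurable choices are justified by the Jankov--von Neumann theorem \cite[Theorem~18.1]{Kechris}, in the following form. If a Borel subset of a product of Polish spaces almost surely has a nonempty section over a random element $Z$, then it almost surely contains $(Z,H(Z))$ for some Borel map $H$.

\section{Characterization of stability-compatibility of every order}\label{sec:main}

\begin{theorem}\label{thm:main}
Let $K$ be a positive semidefinite kernel on $\mathbb N$ and let $\M$ be a closed subspace of $\HK$. A necessary and sufficient condition for stability-compatibility of order $k$ on $\M$ is:
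\begin{enumerate}
\item[\textup{(i)}] for $k=0$ and $k=1$, that \eqref{eq:density} holds and $\omega(s)/s\to0$ as $s\to\infty$;
\item[\textup{(ii)}] for $k=2$ and $k=3$, that \eqref{eq:density} holds and $w_*<\infty$;
\item[\textup{(iii)}] for $k\ge4$, that \eqref{eq:dsri} holds.
\end{enumerate}
\end{theorem}

\begin{proof}
For necessity, let $g=Y+W$ be a stable realization of the stated order. Condition \eqref{eq:density} follows from the theorem of \cite{PB}.

\medskip\noindent\emph{Necessity in \textup{(i)}.}
Fix $0<\rho\le1/4$. Choose $L$ so that the event $B=\{\|g\|_1>L\}$ has probability at most $\rho^4$. Take any $n$ and $\Sigma$ with $\tr(\Sigma K_\N)\le s^2$, restrict all processes to their first $n$ coordinates, and write $w=w(A_\Sigma)$. Note that $w<\infty$ and $\E|W|_\Sigma^2\le s^2$.

Let $Y'$ be a copy of $Y$ independent of the whole process $g$, and set
\[
\widetilde Y=\rho Y+\sqrt{1-\rho^2}\,Y' .
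\]
Choose $a=a(\widetilde Y)\in A_\Sigma$ maximizing $a^\top\widetilde Y$. Since $\widetilde Y$ has the law of $Y$ and $\E[Y\mid\widetilde Y]=\rho\widetilde Y$, we have $\E\,a^\top Y=\rho w$. Moreover,
\begin{align*}
a^\top Y&=\one_{B^c}\,a^\top g+\one_B\,(a^\top Y+a^\top W)-a^\top W\\
&\le L+\one_B\bigl(p_\Sigma(Y)+|W|_\Sigma\bigr)-a^\top W .
\end{align*}
Cauchy--Schwarz and Lemma~\ref{lem:gauss}(a) yield
\begin{equation}\label{eq:ou}
\rho w\le L+\rho^2(2w+s)+|\E\,a^\top W| .
\end{equation}

For $b\in\R^n$, the variable $\E[b^\top W\mid Y]$ is orthogonal to all affine functions of $Y$. Its Hermite expansion therefore starts at degree two. By independence of $Y'$,
\[
\E[b^\top W\mid\widetilde Y]=\E\bigl[\E[b^\top W\mid Y]\bigm|\widetilde Y\bigr].
\]
By Mehler's formula \cite[Chapter~1]{Bogachev}, conditioning on $\widetilde Y$ sends a Hermite polynomial of degree $j$ in $Y$ to $\rho^j$ times the same polynomial in $\widetilde Y$. Hence
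\[
\bigl\|\E[b^\top W\mid\widetilde Y]\bigr\|_{L^2}\le\rho^2\|b^\top W\|_{L^2}.
\]
Applying this to the rows of $\Sigma^{1/2}$ gives
\[
|\E\,a^\top W|\le\E\bigl|\E[W\mid\widetilde Y]\bigr|_\Sigma\le\rho^2s .
\]
Since $2\rho\le1/2$, \eqref{eq:ou} now implies $w\le2L/\rho+4\rho s$. The constant $L$ does not depend on $n$, $\Sigma$ or $s$. Thus $\limsup_{s\to\infty}\omega(s)/s\le4\rho$, and $\rho$ is arbitrarily small.

\medskip\noindent\emph{Necessity in \textup{(ii)}.}
For $L\in\mathbb N$, let $D_L=\{\|g\|_1\le L\}$. If $a\in A_*$, then $\E[(a^\top W)^2\mid Y]\le1$, so almost surely
\[
\PP(D_L\mid Y)\,a^\top Y=\E[\one_{D_L}a^\top g\mid Y]-\E[\one_{D_L}a^\top W\mid Y]\le L+1 .
\]
The supremum defining $p_*$ can be taken over a countable set that is dense in each $A_*\cap\R^n$. Since $\PP(D_L\mid Y)\uparrow1$, we obtain $p_*(Y)<\infty$ almost surely. Lemma~\ref{lem:gauss}, applied to $S_n=p_{A_*\cap\R^n}(Y)$, gives $w_*<\infty$.

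\medskip\noindent\emph{Necessity in \textup{(iii)}.}
Order four implies $\E g_i^4=3K(i,i)^2$. By H\"older's inequality,
\[
\E|g_i|\ge\frac{(\E g_i^2)^{3/2}}{(\E g_i^4)^{1/2}}=\sqrt{K(i,i)/3}
\]
whenever $K(i,i)>0$. For $S_n=\sum_{i\le n}|g_i|$ we therefore have
\[
\|S_n\|_{L^2}\le\sum_{i\le n}\sqrt{K(i,i)}\le\sqrt3\,\E S_n .
\]
Lemma~\ref{lem:gauss}(b) gives \eqref{eq:dsri}.

\medskip\noindent\emph{Sufficiency in \textup{(i)}.}
We construct a realization of order one in three steps.

\emph{Step 1: a small stabilizing correction.} We claim that for each $\varepsilon>0$ there is a $\sigma(Y)$-measurable process $V$ with
\begin{equation}\label{eq:small}
\E\|Y+V\|_1<\infty,\qquad \E[VV^\top]\preceq\varepsilon^2K_\N .
\end{equation}
Choose $s>0$ with $\omega(s)\le C:=\varepsilon s/2$, and fix $n$. Let $\mathcal D$ be the set of square-integrable, $\sigma(Y)$-measurable random vectors $V\in\R^n$ such that $\E\sum_{i\le n}|Y_i+V_i|\le C$. It is nonempty, convex and closed in $L^2$. The set of symmetric matrices
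\[
\mathcal C=\{S:\ S\succeq\E[VV^\top]\text{ for some }V\in\mathcal D\}
\]
is convex, because each map $V\mapsto\E(b^\top V)^2$ is convex. It is also closed. Indeed, if $S_m\to S$, the associated vectors are bounded in $L^2$, and a weak limit point $V$ lies in $\mathcal D$ and satisfies $\E[VV^\top]\preceq S$.

Suppose that $\varepsilon^2K_\N\notin\mathcal C$. Strict separation gives a symmetric $\Sigma$ with
\[
\varepsilon^2\tr(\Sigma K_\N)<\inf_{S\in\mathcal C}\tr(\Sigma S).
\]
Adding a positive semidefinite matrix preserves $\mathcal C$, so $\Sigma\succeq0$. After multiplying $\Sigma$ by a positive constant, we may assume that
\begin{equation}\label{eq:sep}
\varepsilon^2\tr(\Sigma K_\N)<\varepsilon^2s^2<\inf_{V\in\mathcal D}\E|V|_\Sigma^2 .
\end{equation}
The first inequality gives $w(A_\Sigma)\le C$. Let $V$ be a measurable minimizer in \eqref{eq:infconv} at $x=Y$. Then $V\in\mathcal D$, and Lemma~\ref{lem:gauss}(a) gives
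\[
\E|V|_\Sigma^2\le\E\,p_\Sigma(Y)^2\le4C^2=\varepsilon^2s^2,
\]
which contradicts \eqref{eq:sep}.

So for each $n$ there is $V^{[n]}\in\mathcal D$ with second-moment matrix at most $\varepsilon^2K_\N$. Each coordinate is bounded in $L^2$ as $n\to\infty$. Along a diagonal subsequence, all coordinates converge weakly to those of a process $V$. Weak lower semicontinuity preserves both inequalities on every finite set of indices. As $C$ does not depend on $n$, this proves \eqref{eq:small}.

\emph{Step 2: removal of the conditional bias.} We use the randomized telescoping device of Rhee and Glynn \cite{RG}. Let $V^{(j)}$ satisfy \eqref{eq:small} with $\varepsilon_j=2^{-j-2}$, $j\ge1$. Let $J$ be independent of $Y$, with $\PP(J=j)=2^{-j}$, and put
\[
V=V^{(1)}+2^J\bigl(V^{(J+1)}-V^{(J)}\bigr).
\]
Every $Y+V^{(j)}$ is stable, so the differences are stable, and so is $Y+V$. For $b\in c_{00}$ and $\beta=(b^\top K_\N b)^{1/2}$,
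\[
\|b^\top V\|_{L^2}\le\varepsilon_1\beta+\Bigl(\sum_{j\ge1}2^j(2\varepsilon_j)^2\Bigr)^{1/2}\beta=\tfrac58\beta .
\]
In particular, $\E[VV^\top]\preceq\frac12K_\N$. With limits taken coordinatewise in $L^2$,
\[
\E[V\mid Y]=V^{(1)}+\sum_{j\ge1}\bigl(V^{(j+1)}-V^{(j)}\bigr)=\lim_jV^{(j)}=0 .
\]

\emph{Step 3: completion of the covariance.} The kernel $R=K_\N-\E[VV^\top]$ satisfies $\frac12K_\N\preceq R\preceq K_\N$. Its RKHS is therefore $\N$ with an equivalent norm \cite{Aronszajn}. Since $\omega(1)<\infty$, Lemma~\ref{lem:dual}(b) and the theorem of \cite{PB} provide a stable realization $U$ of $R$, which we take independent of $(Y,J)$. Then $W=V+U$ has covariance $K_\N$ and $\E[W\mid Y]=0$. Hence $Y+W$ is a stable realization of order one.

\medskip\noindent\emph{Sufficiency in \textup{(ii)} and \textup{(iii)}.}
Under the conditions in (ii), Proposition~\ref{prop:feedback} below constructs a realization of order three; its proof does not use the present theorem. Under \eqref{eq:dsri}, the Gaussian realization has $\E\|g\|_1<\infty$ and is of every order.
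\end{proof}

If $\M=\{0\}$, both widths vanish, and (i) and (ii) reduce to \eqref{eq:density}. If $\M=\HK$, both widths equal $\sqrt{2/\pi}\sum_n\sqrt{K(n,n)}$. All three conditions then reduce to \eqref{eq:dsri}, which implies $\HK\subset\ell_1$.

\section{Consequences for impulse response estimation}\label{sec:cons}

\subsection{Finitely many observed functionals}

When $\M$ is finite dimensional, the width conditions are automatic. We thus obtain a stronger conclusion than that of \cite{PB} from the same hypothesis.

\begin{corollary}\label{cor:finite}
Every stability-compatible kernel is stability-compatible of order three on every finite-dimensional subspace of its RKHS. It is of order four only if \eqref{eq:dsri} holds.
\end{corollary}

\begin{proof}
By \eqref{eq:density}, $P_\M(\HK\cap\ell_1)$ is a dense subspace of $\M$, hence all of $\M$. So $\M\subset\ell_1+\N$, and $p_*$ is finite on $\M$ by Lemma~\ref{lem:dual}(a). Write $Y=\sum_{j\le d}\gamma_jv_j$, with $\{v_j\}$ an orthonormal basis of $\M$ and $\gamma_j$ independent standard Gaussians. Then $w_*\le\sum_jp_*(v_j)<\infty$, and Theorem~\ref{thm:main} applies.
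\end{proof}

\paragraph{RBF kernel}
The sections of this kernel lie in $\ell_1$, so \eqref{eq:density} holds \cite{PB}. For each $k\le3$, the kernel is stability-compatible of order $k$ on $\M$ \emph{if and only if} $\dim\M<\infty$.

To see the necessity, note that the spectral density is a periodized Gaussian, so $K\succeq mI$ for some $m>0$. Let $v_1,\ldots,v_d\in\M$ be orthonormal. Choose $a_j\in c_{00}$ with $\|Ka_j-v_j\|\le\delta\le d^{-1/2}$, and put $\Sigma=\frac m4\sum_ja_ja_j^\top$. The associated ellipsoid consists of the vectors $a=\frac{\sqrt m}2\sum_jt_ja_j$ with $\|t\|_2\le1$. They satisfy $m\|a\|_2^2\le\|Ka\|^2\le m$, so the ellipsoid equals $A_\Sigma$. As $\delta\to0$,
\[
\tr(\Sigma K_\N)\to0,\qquad
w(A_\Sigma)\to\tfrac{\sqrt m}2\,\E\|(\gamma_1,\ldots,\gamma_d)\|_2\ge\sqrt{\frac{md}{2\pi}} .
\]
Hence $\omega(1)=\infty$ when $\dim\M=\infty$.

\subsection{The kernel estimator as a posterior mean}

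\begin{corollary}\label{cor:bayes}
In model \eqref{eq:model}, let $\M$ be the closed span of $\{f_t:t\in\mathcal T\}$.
\begin{enumerate}
\item[\textup{(a)}] A stable realization of $K$ with $\E[g\mid y_T]=\widehat g_T$ for all finite $T\subset\mathcal T$ exists if and only if \eqref{eq:density} holds and $\omega(s)/s\to0$.
\item[\textup{(b)}] If $\mathcal T$ is finite and \eqref{eq:density} holds, there is a stable realization under which the law of the data and all posterior moments of degree at most three are those of the Gaussian model.
\end{enumerate}
\end{corollary}

\begin{proof}
Take a realization of order $k$ on $\M$. Since $f_t\in\M$, the noise-free output is $\mathcal If_t=\sum_{j\le t}Y_ju_{t-j}$. Thus $(Y,y)$ has the same law as in the Gaussian model. For a polynomial $q$ of degree at most $k$ in finitely many coordinates, $\E[q(g)\mid Y,e]=\E[q(Y+W)\mid Y]$ is the same function of $Y$ in both models. So $\E[q(g)\mid y_T]$ is also the same. With Theorem~\ref{thm:main} and Corollary~\ref{cor:finite}, this proves (b) and the sufficiency in (a).

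Conversely, assume the identities in (a), and let $z=(\mathcal If_t)_{t\in T}$. The vector $y_T=z+e_T$ has a smooth positive density $\pi$. Differentiating the Gaussian convolution gives Tweedie's formula \cite{Efron},
\[
\sigma^2\nabla\log\pi(y_T)=\E[z\mid y_T]-y_T .
\]
The right side is the same as in the Gaussian model, and therefore so is $\pi$. Dividing characteristic functions by that of $e_T$ shows that $z$ is Gaussian. Each $Y_i$ is an $L^2$ limit of linear combinations of the $\mathcal If_t$, so $Y$ is Gaussian. Now apply Theorem~\ref{thm:main} with $k=0$.
\end{proof}

The prior in (b) need not depend on the input. If $\mathcal T\subset\{1,\ldots,N\}$, the same proof works with $\M$ spanned by the first $N$ kernel sections. One prior then serves all inputs and all noise variances.

\section{A strict hierarchy of orders}\label{sec:hier}

One family of kernels separates all the conditions. Let $\theta$ be a real sequence, let $\gamma_j,\eta_j$ be independent standard Gaussians, and let $K$ be the covariance of
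\[
X_{2j-1}=2^{-j}\gamma_j,\qquad X_{2j}=\theta_j\gamma_j+\eta_j,\qquad j\ge1 .
\]
Take for $\M$ the closed span of the odd sections. This corresponds to an impulsive input with the output sampled at odd times. The outcome is as follows.
\begin{center}
\begin{tabular}{ll}
\toprule
Property & Holds exactly for\\
\midrule
stability-compatibility & every $\theta$\\
order $0$ or $1$ on $\M$ & $\theta_j\to0$\\
order $2$ or $3$ on $\M$ & $\theta\in\ell_2$\\
order $4$ or more on $\M$ & no $\theta$\\
\bottomrule
\end{tabular}
\end{center}

The sections have finite support and $K(2j,2j)\ge1$, which gives the first and last rows. For the others, note that $Y_{2j-1}=2^{-j}\gamma_j$, $Y_{2j}=\theta_j\gamma_j$ and $a^\top K_\N a=\sum_ja_{2j}^2$. Hence
\[
p_*(Y)=\sum_j2^{-j}|\gamma_j|+\Bigl(\sum_j\theta_j^2\gamma_j^2\Bigr)^{1/2},
\]
and Jensen's inequality gives $\sqrt{2/\pi}\,\|\theta\|_2\le w_*\le1+\|\theta\|_2$. This proves the third row.

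Suppose that $|\theta_j|\le\varepsilon$ for $j>m$. In \eqref{eq:infconv}, let $v$ cancel the coordinates $Y_{2j}$ with $j>m$. Then $\E|v|_\Sigma^2\le\varepsilon^2\tr(\Sigma K_\N)$, so
\[
\omega(s)\le1+\sum_{j\le m}|\theta_j|+\varepsilon s .
\]
If instead $|\theta_j|\ge\varepsilon$ infinitely often, let $\Sigma$ be the coordinate projection onto $d$ of the corresponding even indices. This gives $\omega(\sqrt d)\ge\varepsilon\sqrt{2d/\pi}$ for every $d$. The second row follows.

\section{A constructive family of priors of order three}\label{sec:constr}

We generate the coefficients of $W$ one at a time, while keeping a stable candidate for the whole path. With high probability, the next coefficient takes the value prescribed by the candidate. Rare deviations restore its conditional moments, and each of them is followed by a change of candidate. We will show that only finitely many deviations occur.

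The law of a single coefficient is a quadrature rule with a prescribed node, obtained from a modified Jacobi matrix as in \cite{Golub}. For $q>0$ and $c\in\R$, put $b=q^{-1/2}$ and
\[
\Gamma=\begin{pmatrix}0&1&0\\1&0&b\\0&b&t\end{pmatrix},\qquad
t=\begin{cases}c+b^2c/(1-c^2),&|c|<1,\\0,&|c|\ge1 .\end{cases}
\]
Let $\nu_{c,q}$ be the spectral measure of $\Gamma$ at the first coordinate vector. It depends measurably on $c$. Its moments $(\Gamma^j)_{11}$, for $j=1,2,3,4$, are
\begin{equation}\label{eq:moments}
0,\qquad1,\qquad0,\qquad1+1/q .
\end{equation}
If $|c|<1$, then $(1,c,(c^2-1)/b)^\top$ is an eigenvector with eigenvalue $c$ and squared length at most $1+c^2+q$. The mass at $c$ is thus at least $1/(1+c^2+q)$. Therefore
\begin{equation}\label{eq:miss}
\nu_{c,q}(\R\setminus\{c\})\le c^2+q ,
\end{equation}
and this bound is trivial for $|c|\ge1$.

\begin{proposition}[Feedback prior]\label{prop:feedback}
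Assume \eqref{eq:density} and $w_*<\infty$. Let $\{\psi_r\}$ be any orthonormal basis of $\N$, not necessarily contained in $\ell_1$. There are random variables $\xi_r$ such that $W=\sum_r\xi_r\psi_r$ converges in $\N$ almost surely and $g=Y+W$ is a stable realization of order three on $\M$.

Moreover, for every $n\ge0$, the conditional moments up to degree three of $\sum_{r>n}\xi_r\psi_r$ given $\F_n=\sigma(Y,\xi_1,\ldots,\xi_n)$ are those of the centered Gaussian process with covariance $\sum_{r>n}\psi_r\psi_r^\top$.
\end{proposition}

\begin{proof}
If $\dim\N<\infty$, all sums and recursions below stop at $\dim\N$.

\emph{Preparation.} Since $p_*(Y)<\infty$ almost surely, Lemma~\ref{lem:dual}(a) gives a measurable $h_0=h_0(Y)\in\N$ with $Y+h_0\in\ell_1$ almost surely. By Lemma~\ref{lem:dual}(b), $D=\N\cap\ell_1$ is dense in $\N$. For each $r$ there is $\phi_r\in D$ such that $d_r=\phi_r-\psi_r$ satisfies
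\begin{equation}\label{eq:phi}
d_r\perp\psi_1,\ldots,\psi_r,\qquad\|d_r\|\le2^{-r-1}.
\end{equation}
Indeed, the map $\Lambda h=(\langle h,\psi_j\rangle)_{j\le r}$ sends $D$ onto $\R^r$, so it has a linear right inverse $\Lambda':\R^r\to D$. Take $\phi_r=h+\Lambda'\Lambda(\psi_r-h)$ with $h\in D$ close enough to $\psi_r$. Finally, set
\[
q_r=\sum_{i\ge1}\frac{2^{-i}\psi_r(i)^2}{1+K(i,i)}>0 .
\]
Since $\sum_r\psi_r(i)^2=K_\N(i,i)\le K(i,i)$, we have $\sum_rq_r\le1$.

\emph{Recursion.} For $r\ge1$, define
\begin{equation}\label{eq:rec}
c_r=\langle h_{r-1},\psi_r\rangle,\qquad
\xi_r\mid\F_{r-1}\sim\nu_{c_r,q_r},\qquad
h_r=h_{r-1}+(\xi_r-c_r)\phi_r .
\end{equation}
By induction and \eqref{eq:phi},
\begin{equation}\label{eq:inv}
Y+h_r\in\ell_1,\qquad\langle h_r,\psi_j\rangle=\xi_j\quad(j\le r).
\end{equation}

\emph{Stability.} Because $d_j\perp\psi_r$ for $j\ge r$, we can write
\[
c_r=\Bigl\langle h_0+\sum_{j\le n}(\xi_j-c_j)d_j,\ \psi_r\Bigr\rangle,\qquad r\le n .
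\]
For $C_n=(\sum_{r\le n}c_r^2)^{1/2}$, Bessel's inequality gives
\[
C_n\le\|h_0\|+\sum_{j\le n}2^{-j-1}(|\xi_j|+C_n),
\qquad\text{so}\qquad
C_n\le2\|h_0\|+\sum_j2^{-j}|\xi_j| .
\]
The last series has finite expectation. Hence $\sum_rc_r^2<\infty$ almost surely, and \eqref{eq:miss} implies
\[
\sum_r\PP(\xi_r\ne c_r\mid\F_{r-1})<\infty\qquad\text{almost surely}.
\]
By L\'evy's conditional Borel--Cantelli lemma \cite[Section~12.15]{Williams}, $\xi_r=c_r$ for all large $r$. So $h_r$ is eventually equal to some $W\in\N$. By \eqref{eq:inv}, $Y+W\in\ell_1$ and $W=\sum_r\xi_r\psi_r$.

\emph{Moments.} The conditional moments \eqref{eq:moments} do not depend on $c_r$. Conditioning successively from the largest index shows that, given $\F_n$, the mixed moments of $(\xi_r)_{r>n}$ of degree at most four factor as for independent variables. Up to degree three they are those of independent standard Gaussians. Also, for any finite sum with deterministic coefficients,
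\[
\E\Bigl(\sum_rb_r\xi_r\Bigr)^4\le3\Bigl(\sum_rb_r^2\Bigr)^2+\sum_r\frac{b_r^4}{q_r}.
\]
For $b_r=\psi_r(i)$ we have $\sum_rb_r^2<\infty$ and $b_r^2/q_r\le2^i(1+K(i,i))$. The series for $W_i$ therefore converges in $L^4$, and the conditional moments up to degree three pass to the limit. This proves the last assertion. Its case $n=0$ shows that $Y+W$ is a realization of order three.
\end{proof}

\begin{corollary}\label{cor:seq}
Let $K$ be stability-compatible and let $N\ge0$. There is a stable realization such that $(g_1,\ldots,g_N)$ is Gaussian and, for every $n\ge0$, the conditional moments of $g$ up to degree three given $g_1,\ldots,g_n$ obey the Gaussian formulas.
\end{corollary}

\begin{proof}
Let $\M$ be spanned by the first $N$ sections, so that $w_*<\infty$ by Corollary~\ref{cor:finite}. Obtain $\{\psi_r\}$ by continuing Gram--Schmidt through the remaining sections in their natural order. For $n\ge N$, the variables $g_1,\ldots,g_n$ have the same linear span in $L^2$ as $Y,\xi_1,\ldots,\xi_r$ for a suitable $r$, and Proposition~\ref{prop:feedback} applies. For $n<N$, condition first on the Gaussian vector $(g_1,\ldots,g_N)$.
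\end{proof}

\section{Other path spaces}\label{sec:paths}

Other forms of prior knowledge lead to other path spaces. Weighted $\ell_1$ spaces describe decay rates, and $\ell_p$ with $0<p<1$ describes compressibility. The argument of \cite{PB} carries over to separable Banach spaces. The next result shows that the criterion fails in every other separable quasi-Banach space.

\begin{theorem}\label{thm:paths}
Let $\X\subset\R^{\mathbb N}$ be a separable quasi-Banach space with continuous coordinates. If $\X$ is normable, a kernel $K$ has a realization with paths in $\X$ if and only if $\HK\cap\X$ is dense in $\HK$. If $\X$ is not normable, some nonzero kernel has a realization with paths in $\X$ although $\HK\cap\X=\{0\}$.
\end{theorem}

The proof is in Appendix~\ref{app:paths}. The second assertion is in the spirit of the theorem of Mazur and Orlicz \cite{MO} that, without local convexity, some continuous vector-valued function is not Riemann integrable.

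\section{Conclusions}

We have determined which Gaussian conditional moments a stable prior can retain, for every kernel and every closed subspace of observed functionals. For a finite experiment, any stability-compatible kernel admits a stable prior with the Gaussian marginal likelihood, posterior mean and posterior covariance. Stability alone therefore does not force nonlinear inference. For infinite experiments, preserving the conditional mean and preserving the conditional covariance are different requirements, governed by $\omega$ and $w_*$. Matching the fourth moments is possible only when the Gaussian prior is already stable.

These priors justify the usual estimator and do not alter it. They depend on the observed subspace, or on a bound for the length of the experiment. Their posterior laws need not be Gaussian outside that subspace.

\appendix

\section{Proofs of the auxiliary lemmas}\label{app:lemmas}

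\begin{proof}[Proof of Lemma~\ref{lem:gauss}]
(a) For $a\in A$, symmetry gives $w(A)\ge\E|a^\top Y|=(\frac2\pi a^\top K_\M a)^{1/2}$. Write $Y=K_\M^{1/2}\gamma$ on $\R^n$, with $\gamma$ standard Gaussian. As a function of $\gamma$, $p_A(Y)$ has squared Lipschitz constant at most $\sup_Aa^\top K_\M a$. By the Gaussian Poincar\'e inequality \cite[Chapter~1]{Bogachev}, this number bounds its variance. Thus $\E\,p_A(Y)^2\le(1+\pi/2)w(A)^2$.

(b) The Paley--Zygmund inequality gives $\PP(S\ge\frac12\E S_n)\ge1/16$ for all $n$. As $S$ is finite almost surely, $\E S_n$ is bounded. Monotone convergence finishes the proof.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:dual}]
(a) For $a\in c_{00}$ and $h\in\N$, we have $a^\top h=\langle K_\N a,h\rangle$ and $\|K_\N a\|^2=a^\top K_\N a$. This gives the inequality. Now embed $c_{00}$ in $c_0\times\N$, equipped with the maximum norm, by $a\mapsto(a,K_\N a)$. On the image, the functional $a\mapsto a^\top x$ has norm $p_*(x)$. If this is finite, the Hahn--Banach theorem gives $z\in\ell_1$ and $h\in\N$ with
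\[
\|z\|_1+\|h\|=p_*(x),\qquad a^\top x=a^\top z-\langle K_\N a,h\rangle\quad(a\in c_{00}).
\]
Hence $z=x+h$.

(b) The number $c^2=\sup_{a\in A_*}a^\top K_\M a$ is finite. If $w_*<\infty$, this follows from Lemma~\ref{lem:gauss}(a) applied to $A_*\cap\R^n$. If $\omega(1)<\infty$, apply that lemma to $A_\Sigma=[-1,1]a$, where $a\in A_*$ and $\Sigma=aa^\top$. For $f\in\M$ we have $a^\top f=\langle K_\M a,f\rangle$, so $p_*(f)\le c\|f\|$.

Given $h\in\N$, choose $x_m\in\HK\cap\ell_1$ with $x_m\to h$. Then $P_\M x_m\to0$. By (a), there are $h_m\in\N$ with $P_\M x_m+h_m\in\ell_1$ and $\|h_m\|\le c\|P_\M x_m\|$. The vectors $x_m-P_\M x_m-h_m$ lie in $\N\cap\ell_1$ and converge to $h$.
\end{proof}

\section{Proof of the path-space criterion}\label{app:paths}

\begin{proof}[Proof of Theorem~\ref{thm:paths}]
By the Lusin--Souslin theorem \cite[Theorem~15.1]{Kechris}, $\X$ is a Borel subset of $\R^{\mathbb N}$ and its Borel sets are generated by the coordinates.

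If $\X$ is normable, we follow \cite{PB}. For a realization $g$ in $\X$ and $h\in\HK$, put $Z_m=\one_{\{\|g\|_\X\le m\}}\mathcal Ih$. Then $\mathcal I^*Z_m\to h$ in $\HK$, and $\mathcal I^*Z_m=\E[Z_mg]$ is a Bochner integral in $\X$. Conversely, density and Gram--Schmidt give an orthonormal basis $\{\phi_r\}\subset\X$. Choose positive numbers $\pi_r$ with sum one. The process taking each value $\pm\phi_r/\sqrt{\pi_r}$ with probability $\pi_r/2$ is a realization of $K$.

Assume now that $\X$ is not normable. By the Aoki--Rolewicz theorem \cite{KPR}, we may suppose that $\|\cdot\|_\X^p$ is subadditive for some $0<p\le1$. Then $\mathcal L=L^2([0,1];\X)$ is complete for the metric $\|F-G\|_{\mathcal L}^p$, and simple functions are dense in it. All integrals below are taken coordinatewise.

Let $B$ be the closed unit ball of $\X$, and let $Q\subset\R^{\mathbb N}$ be the set of means of random elements of $B$. This set is convex, symmetric and bounded in each coordinate, and it contains $B$. For $Z\in L^2[0,1]$,
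\begin{equation}\label{eq:Q}
\Bigl\{\int ZF:\ \|F\|_{\mathcal L}\le1\Bigr\}=\|Z\|_{L^2}\,Q .
\end{equation}
For the inclusion $\subset$, integrate the unit vector $ZF/\|ZF\|_\X$ against $\|ZF\|_\X\,dt$, whose mass is at most $\|Z\|_{L^2}$. For the reverse inclusion, assume $\|Z\|_{L^2}=1$ and take $F=ZG$, where $G:[0,1]\to B$ has a prescribed law under the atomless probability $Z^2dt$.

Let $\{Z_j\}$ be dense in the unit sphere of $L^2[0,1]$. Let $\mathcal A_{j,m}$ be the set of $F\in\mathcal L$ such that $\int ZF\in mB$ for some $Z$ with $\|Z-Z_j\|_{L^2}\le1/4$. We claim that it is nowhere dense. Otherwise its closure contains a closed ball of some radius $r>0$ about a simple function $F_0$. Given $x\in Q$, write $x=\int Z_jG$ with $\|G\|_{\mathcal L}\le1$. Choose
\[
F=F_0+r(G+G')\in\mathcal A_{j,m},\qquad\|G'\|_{\mathcal L}\le1/5,
\]
and a corresponding $Z$. Then
\[
x=\frac1r\Bigl(\int ZF-\int ZF_0\Bigr)-\int(Z-Z_j)G-\int ZG' .
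\]
Since $F_0$ is simple and $\|Z\|_{L^2}\le5/4$, the first term lies in $CB$ for a constant $C$ independent of $x$. By \eqref{eq:Q}, each of the other two lies in $\frac14Q$. Thus $Q\subset CB+\frac12Q$.

Iterating gives $x=C\sum_{i\ge0}2^{-i}b_i$ coordinatewise, with $b_i\in B$. This series also converges in $\X$, so
\[
B\subset Q\subset C(1-2^{-p})^{-1/p}B .
\]
The Minkowski functional of $Q$ is then an equivalent norm. This contradiction proves the claim.

By Baire's theorem, some $F\in\mathcal L$ belongs to no $\mathcal A_{j,m}$. For this $F$, we have $\int ZF\notin\X$ whenever $Z\ne0$. The kernel $K(i,j)=\int F_iF_j$ has RKHS $\{\int ZF:Z\in L^2[0,1]\}$, so $K\ne0$ and $\HK\cap\X=\{0\}$. Evaluating $F$ at a uniform random point and multiplying by an independent random sign gives a realization of $K$ in $\X$.
\end{proof}

\end{document}
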